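# The Minimal Cost of Reinjection in Random Multiplicative Systems with One Dominant Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly non-normal matrix with one dominant mode amplifies an input direction $v$ along an orthogonal output direction $u$. In a product of such matrices, growth is reduced by the reinjection penalty $\mu_u=-\mathbb E\ln|v_{t+1}^\dagger u_t|$ of Troude and Sornette. We prove that $\mu_u\ge 1/2$ for every i.i.d. sequence of orthonormal pairs in $\mathbb C^N$, whatever the law and the dimension. Equality holds exactly when the pair stays in one fixed complex plane and is isotropic there. We apply this to i.i.d. complex matrices whose spectral radius and second singular value are at most $\delta$ and $\delta^2$ times the norm. Given the law of the norm, the largest possible Lyapunov exponent is $\mathbb E\ln\|A_t\|-\frac12+O(\delta\ln\frac1\delta)$, uniformly in $N\ge2$. For constant norm $g$ and $\delta\to0$, instability first becomes possible at $g=\sqrt e$. For $\sqrt2<g<\sqrt e$, the smallest tail exponent tends to the positive root of $g^\alpha=1+\alpha/2$. The bounds also hold for real matrices, for which we do not determine the best constant.

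---

Linear recursions with random coefficients are a standard source of power laws [1]. In one dimension, their stability and tails can be read off the law of a single multiplier. In higher dimensions, they also depend on how the direction amplified at one step meets the matrix of the next step.

Troude and Sornette [2] use this dependence to explain how spectrally stable systems can approach criticality. They bound the Lyapunov exponent by $\mathbb E\ln\rho_t+\mathbb E\ln\kappa_t$, where $\rho_t$ is the spectral radius and $\kappa_t$ the condition number of the eigenbasis. To argue that the bound is tight, they keep one dominant rank-one term of each matrix. Misalignment between successive terms then costs an amount $\mu_u\ge0$ per step, and reaching the bound requires $\mu_u=0$.

In this paper, we determine how small $\mu_u$ can be when the steps are independent and identically distributed. The answer is $1/2$ in every complex dimension $N\ge2$, and all minimizers are two-dimensional. We also control the terms neglected in the dominant approximation, uniformly in $N$. This gives the extremal Lyapunov exponent, and the extremal tail exponent in the range $\alpha<2$, in the limit where one mode dominates.

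Several earlier results are close to ours. Altschuler and Parrilo [3] expressed the Lyapunov exponent of rank-one matrices as a quadratic form in their law, and showed that this form is in general neither convex nor concave. For $N=2$, our problem is the classical minimization of logarithmic energy on the sphere [4]. The difficulty in higher dimensions is that $v$ no longer determines $u$. Two related inequalities are known under symmetry assumptions: Dobrowolski's bound on the Mahler measure of a polynomial with a zero on the unit circle [5], and Einollahzadeh's bound on the mean absolute entry of a Hermitian matrix with zero diagonal [6]. The first step of our proof is a matrix analogue of the scalar estimate $|a-b|\le|1-\bar ab|$ used in [6]. The general strategy of bounding an energy by positive definite kernels comes from [7,8].

*Kesten formalism.* Let $\mathbf x_{t+1}=A_t\mathbf x_t+\boldsymbol\eta_t$ in $\mathbb C^N$, with i.i.d. coefficients. Write $\pi_t=\|A_t\cdots A_1\|$ for the operator norm of the product, and

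$$
\gamma=\lim_{t\to\infty}\frac1t\,\mathbb E\ln\pi_t,\qquad
\phi(\alpha)=\lim_{t\to\infty}\frac1t\ln\mathbb E\,\pi_t^\alpha .
$$

By subadditivity, these limits exist in $[-\infty,\infty)$ when $\mathbb E\ln^+\|A_t\|$ and $\mathbb E\|A_t\|^\alpha$, respectively, are finite. We call

$$
\alpha_*=\sup\{\alpha>0:\phi(\alpha)<0\}
$$

the tail exponent, with $\alpha_*=0$ if the set is empty. Under the hypotheses of Kesten's theorem, it is the exponent of the stationary power law [1]. Singular values are denoted $\sigma_1\ge\dots\ge\sigma_N$.

*Dominant mode: the reinjection penalty.* Following [2], write $A=P\Lambda P^{-1}$ with $\Lambda$ diagonal, and take a singular value decomposition $P=U\Sigma V^\dagger$. Then $A=U\Sigma M\Sigma^{-1}U^\dagger$, where $M=V^\dagger\Lambda V$ has norm $\rho$. Let $u$ and $v$ be the first and last columns of $U$. Splitting off the largest entry of $\Sigma$, and then that of $\Sigma^{-1}$, gives

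$$
A=\kappa M_{1N}\,uv^\dagger+R,\qquad
\|R\|\le\rho\kappa\left(\frac{\sigma_2(P)}{\sigma_1(P)}+\frac{\sigma_N(P)}{\sigma_{N-1}(P)}\right). \tag{1}
$$

The vectors $u$ and $v$ are orthonormal, and this is the only property of them that we use.

Let $(u,v)$ be any random orthonormal pair in $\mathbb C^N$, and let $(u',v')$ be an independent copy. Define

$$
X=|v'^\dagger u|^2,\qquad \mu_u=-\tfrac12\,\mathbb E\ln X,
$$

$$
G=\begin{pmatrix}u^\dagger u'&u^\dagger v'\\ v^\dagger u'&v^\dagger v'\end{pmatrix},\qquad
\Delta=|\det G|^2,\qquad w=1-\Delta .
$$

The matrix $G$ is a contraction, so $w\in[0,1]$. Moreover, $w=0$ exactly when the two pairs span the same plane.

Call the law *planar isotropic* if $u,v$ almost surely span one fixed complex plane and the line $\mathbb Cu$ is uniformly distributed in it. For such a law, $X$ is uniform on $[0,1]$.

**Theorem 1.** *For every $N\ge2$, every law of orthonormal pairs in $\mathbb C^N$, and every $s\ge0$,*

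$$
\mathbb E\ln(s+X)\le\int_0^1\ln(s+y)\,dy. \tag{2}
$$

*For each $s$, equality holds if and only if the law is planar isotropic. Furthermore,*

$$
\mu_u\ \ge\ \frac12+\frac1{50}\,\mathbb E\,w^2. \tag{3}
$$

Thus a nearly optimal law must nearly confine the pair to a plane. For comparison, a Haar-distributed $U$ in dimension $N$, as in the simulations of [2], gives $X\sim\mathrm{Beta}(1,N-1)$ and $\mu_u=\frac12\sum_{j=1}^{N-1}1/j$.

The theorem does not follow from a general reduction to the plane, because extra dimensions do help for other convex decreasing costs. In a fixed plane, $1-X=|u'^\dagger u|^2$, and the Welch bound [9] gives $\mathbb E(1-X)^8\ge1/9$ for every law. Now take $u,v=(e_1\pm\xi)/\sqrt2$, with $\xi$ a uniform unit vector orthogonal to $e_1$. As $N\to\infty$, $X\to1/4$ in probability, so $\mathbb E(1-X)^8\to(3/4)^8<1/9$.

The proof occupies the next three sections. We compare the overlap with a determinant, expand its inverse in positive definite kernels, and show that the gain in the first step pays for the loss in the second. Three elementary calculations are deferred to the Appendix.

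*From overlaps to a determinant.* Set

$$
\Gamma=uu^\dagger-vv^\dagger,\qquad Q=uu^\dagger+vv^\dagger,
$$

and define $\Gamma',Q'$ from the copy. Let $\chi=2(|G_{12}|^2+|G_{21}|^2)$. Both $|G_{12}|^2$ and $|G_{21}|^2$ have the law of $X$, so concavity gives

$$
\mathbb E\ln(s+X)\le\mathbb E\ln(s+\chi/4). \tag{4}
$$

With $Z=\mathrm{diag}(1,-1)$, the nonzero eigenvalues of $\Gamma\Gamma'$ are those of $ZGZG^\dagger$. Hence

$$
D(z):=\det(I-z\Gamma\Gamma')=1-\tau z+\Delta z^2,\qquad \tau=\|G\|_F^2-\chi,
$$

where $\|\cdot\|_F$ is the Frobenius norm. The squared singular values of $G$ lie in $[0,1]$ and have product $\Delta$. Therefore $|\tau|\le\|G\|_F^2\le1+\Delta$, and in particular

$$
\chi\le 1+\Delta-\tau=D(1).
$$

For $0<z<1$, put

$$
D_0(z)=(1-z)^2+zD(1)=D(z)-z(1-z)w.
$$

Then $0<(1-z)^2+z\chi\le D_0(z)\le D(z)$. Since $-\tau\le2-w$, we also have

$$
D_0(z)\le(1+z)^2-2zw,\qquad D(z)\le(1+z)^2-z(1+z)w .
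$$

Insert these bounds into $1/D_0=1/D+z(1-z)w/(D_0D)$, and use $[(1-a)(1-b)]^{-1}\ge1+a+b$ for $a,b\in[0,1)$. This gives

$$
\frac1{(1-z)^2+z\chi}\ \ge\ \frac1{D(z)}+\frac{z(1-z)}{(1+z)^4}\,w+\frac{z^2(1-z)(3+z)}{(1+z)^6}\,w^2. \tag{5}
$$

*Symmetric powers: positive definite kernels.* For a matrix $M$, let $S_n(M)$ be the restriction of $M^{\otimes n}$ to symmetric tensors. The map $S_n$ preserves products and adjoints. Its trace $h_n(M)$ is the complete homogeneous symmetric polynomial of degree $n$ in the eigenvalues of $M$. For a contraction of rank at most two, $|h_n(M)|\le n+1$. Thus

$$
\frac1{D(z)}=1+\sum_{n\ge1}z^nh_n(\Gamma\Gamma'),\qquad 0\le z<1. \tag{6}
$$

Each coefficient in (6) has nonnegative expectation. However, the even ones have strictly positive expectation under the planar isotropic law, so discarding them cannot give a sharp bound. We center them first.

Let $\theta_n$ be the $n$th moment of the uniform law on $[-1,1]$, equal to $0$ for odd $n$ and $1/(n+1)$ for even $n$. Define

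$$
Y_n=S_n(\Gamma)-\theta_nS_n(Q),\qquad K_n=\operatorname{tr}(Y_nY_n').
$$

Since $Y_n$ is Hermitian and $Y_n'$ is an independent copy,

$$
\mathbb EK_n=\|\mathbb EY_n\|_F^2\ge0. \tag{7}
$$

Expanding the trace gives $|K_n|\le4(n+1)$ and

$$
h_n(\Gamma\Gamma')=K_n+\theta_n\big[h_n(\Gamma Q')+h_n(Q\Gamma')-\theta_nh_n(QQ')\big]. \tag{8}
$$

For $n=2m$, Appendix A shows that the bracket is at least the left side of

$$
2\Delta^m-\frac1{2m+1}\sum_{j=0}^{2m}\Delta^j\ \ge\ 1-mw-\frac{w^2}3\,\mathbf 1_{m=1}, \tag{9}
$$

and Appendix B proves (9). The constant terms add up to

$$
\sum_{m\ge0}\frac{z^{2m}}{2m+1}=\int_0^1\frac{dy}{(1-z)^2+4zy}.
$$

Combining (5), (6), (8) and (9), we obtain the pointwise inequality

$$
\frac1{(1-z)^2+z\chi}-\int_0^1\frac{dy}{(1-z)^2+4zy}
\ \ge\ \sum_{n\ge1}z^nK_n+z\psi_1(z)\,w+z^2\psi_2(z)\,w^2, \tag{10}
$$

where

$$
\psi_1(z)=\frac{1-z}{(1+z)^4}-\sum_{m\ge1}\frac{m\,z^{2m-1}}{2m+1},\qquad
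\psi_2(z)=\frac{(1-z)(3+z)}{(1+z)^6}-\frac19 .
$$

*From kernels to the sharp constant.* Both $\psi_1$ and $\psi_2$ are negative near $z=1$. Their contributions become nonnegative once we integrate to recover the logarithm.

The map $r=(1-z)^2/(4z)$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$, and

$$
-\frac{dr}{r+y}=\frac{1-z^2}{z}\,\frac{dz}{(1-z)^2+4zy}.
$$

Fix $s>0$, and let $\zeta<1$ be the value of $z$ at $r=s$. Multiply (10) by $(1-z^2)/z$ and integrate over $(0,\zeta)$, where the series converges uniformly. The left side becomes $\int_0^1\ln(s+y)\,dy-\ln(s+\chi/4)$. Taking expectations and using (4) and (7), we find

$$
\int_0^1\ln(s+y)\,dy-\mathbb E\ln(s+X)
\ \ge\ \sum_{n\ge1}b_n(\zeta)\|\mathbb EY_n\|_F^2+J_1(\zeta)\,\mathbb Ew+J_2(\zeta)\,\mathbb Ew^2, \tag{11}
$$

with

$$
b_n(\zeta)=\int_0^\zeta z^{n-1}(1-z^2)\,dz>0,\qquad
J_i(\zeta)=\int_0^\zeta z^{i-1}(1-z^2)\psi_i(z)\,dz .
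$$

By monotone convergence, (11) extends to $s=0$, $\zeta=1$.

Each $\psi_i$ is strictly decreasing and positive at $0$. Hence $J_i$ starts from $0$, first increases and then decreases. Appendix C computes the final values:

$$
J_1(1)=0,\qquad J_2(1)=\ln2-\frac{47}{72}>\frac1{25}. \tag{12}
$$

It follows that $J_1\ge0$ and $J_2>0$ on $(0,1]$. All terms on the right of (11) are therefore nonnegative, which proves (2). At $s=0$, the left side is $2\mu_u-1$, which proves (3).

Suppose that equality holds in (2) for some $s$. Then (11) forces $w=0$ almost surely and $\mathbb EY_n=0$ for all $n$. The first condition says that $Q=Q'$ almost surely. By independence, $Q$ is deterministic.

For a unit vector $\xi$ in the range of $Q$, testing $\mathbb EY_n=0$ on $\xi^{\otimes n}$ gives $\mathbb E(\xi^\dagger\Gamma\xi)^n=\theta_n$. So $\xi^\dagger\Gamma\xi$ is uniform on $[-1,1]$. This quantity is the scalar product of the Bloch vectors of $\xi$ and $u$ on $S^2$. By the Cramér–Wold theorem, the Bloch vector of $u$ is uniform, and the law is planar isotropic. Conversely, such a law makes $X$ uniform and gives equality. This proves Theorem 1. ∎

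*Fractional moments.* For $0<q<1$, scaling shows that

$$
y^q=C_q\int_0^\infty\ln(1+y/r)\,r^{q-1}dr\qquad(y\ge0)
$$

with $C_q>0$. Apply this at $y=s+X$ and use (2) with $s+r$ in place of $s$. For every law of orthonormal pairs and every $s\ge0$, we obtain

$$
\mathbb E(s+X)^{\alpha/2}\le m_\alpha(s):=\int_0^1(s+y)^{\alpha/2}dy,\qquad 0<\alpha\le2, \tag{13}
$$

where $\alpha=2$ follows by continuity. Note that $m_\alpha(0)=(1+\alpha/2)^{-1}$.

*From the dominant mode to the full product.* We now restore the remainder in (1). The shift $s$ in Theorem 1 absorbs it with no dependence on $N$.

**Theorem 2.** *Let $A_t=a_tu_tv_t^\dagger+R_t$, where the tuples $(a_t,u_t,v_t,R_t,g_t)$ are i.i.d. and each $(u_t,v_t)$ is orthonormal. Assume that $g_t>0$, $\mathbb E|\ln g_t|<\infty$, and*

$$
|a_t|\le g_t,\qquad \|R_t\|\le\varepsilon g_t
$$

*for a constant $\varepsilon\ge0$. Put $s=2\varepsilon+\varepsilon^2$. Then*

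$$
\gamma\le\mathbb E\ln g_t-\frac12+\frac12\big[(1+s)\ln(1+s)-s\ln s\big]. \tag{14}
$$

*If $0<\alpha\le2$ and $\mathbb Eg_t^\alpha<\infty$, then*

$$
\phi(\alpha)\le\ln\mathbb Eg_t^\alpha+\ln m_\alpha(s). \tag{15}
$$

No independence is assumed among the components of one tuple.

*Proof.* We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit. Define the time-dependent norms

$$
|\mathbf x|_t^2=|v_t^\dagger\mathbf x|^2+\varepsilon\|\mathbf x\|^2,
$$

and set $X_t=|v_{t+1}^\dagger u_t|^2$. The triangle and Cauchy–Schwarz inequalities give

$$
|A_t\mathbf x|_{t+1}\le g_t\Big[\sqrt{X_t+\varepsilon}\,|v_t^\dagger\mathbf x|+\varepsilon\sqrt{1+\varepsilon}\,\|\mathbf x\|\Big]
\le g_t\sqrt{s+X_t}\;|\mathbf x|_t .
$$

Therefore

$$
\pi_t\le\sqrt{1+1/\varepsilon}\ \prod_{j=1}^tg_j\sqrt{s+X_j}. \tag{16}
$$

Taking expected logarithms and applying (2) proves (14).

For (15), let $\nu$ be the law of $(u_t,v_t)$ after weighting by $g_t^\alpha/\mathbb Eg_t^\alpha$. Let $W$ be the integral operator on $L^2(\nu)$ with the bounded kernel $(s+|v'^\dagger u|^2)^{\alpha/2}$. Bounding the last overlap in (16) by $1$, we get

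$$
\mathbb E\pi_t^\alpha\le C\,(\mathbb Eg_1^\alpha)^t\,\langle 1,W^{t-1}1\rangle,
$$

with $C$ independent of $t$. For a nonzero $f\in L^2(\nu)$, apply (13) to the probability law proportional to $|f|\,d\nu$. This gives

$$
|\langle f,Wf\rangle|\le m_\alpha(s)\Big(\int|f|\,d\nu\Big)^2\le m_\alpha(s)\|f\|_2^2 .
$$

The numerical radius of $W$, and hence its spectral radius, is at most $m_\alpha(s)$. Gelfand's formula now gives (15). ∎

Suppose that the sum of the two singular value ratios in (1) is almost surely at most $\varepsilon$, and that $\ln\rho_t$ and $\ln\kappa_t$ are integrable. Taking $g_t=\rho_t\kappa_t$ improves the bound of [2] to

$$
\gamma\le\mathbb E\ln\rho_t+\mathbb E\ln\kappa_t-\frac12+O\big(\varepsilon\ln\tfrac1\varepsilon\big)\qquad(\varepsilon\to0), \tag{17}
$$

with an absolute implied constant.

*Application to matrices with a singular value gap.* The hypothesis can also be stated without choosing an eigenbasis.

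**Theorem 3.** *Fix $N\ge2$, $0<\delta\le1/4$, and a positive random variable $g$ with $\mathbb E|\ln g|<\infty$. Consider all i.i.d. sequences of complex $N\times N$ matrices such that $\|A_t\|$ has the law of $g$ and, almost surely,*

$$
\rho(A_t)\le\delta\|A_t\|,\qquad\sigma_2(A_t)\le\delta^2\|A_t\|. \tag{18}
$$

*Put $s=8\delta+16\delta^2$. The suprema over these sequences satisfy*

$$
0\le\sup\gamma-\Big(\mathbb E\ln g-\frac12\Big)\le\frac12\big[(1+s)\ln(1+s)-s\ln s\big],
$$

*and, for $0<\alpha\le2$ with $\mathbb Eg^\alpha<\infty$,*

$$
\ln m_\alpha(0)\le\sup\phi(\alpha)-\ln\mathbb Eg^\alpha\le\ln m_\alpha(s).
$$

*Proof.* For the upper bounds, normalize $\|A\|=1$. A measurable singular value decomposition gives $A=\tilde uv^\dagger+B$, with unit vectors $\tilde u,v$ and $\|B\|\le\delta^2$. We claim that $c=v^\dagger\tilde u$ satisfies $|c|\le3\delta$.

For $|z|>\delta$, consider the holomorphic function

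$$
f(z)=z\big[1-v^\dagger(z-B)^{-1}\tilde u\big]=z-c-\sum_{j\ge1}z^{-j}\,v^\dagger B^j\tilde u .
$$

The sum has modulus at most $\delta/(1-\delta)<2\delta$. If $|c|>3\delta$, Rouché's theorem on the circle $|z-c|=2\delta$ gives a zero of $f$ with $|z|>\delta$. That zero is an eigenvalue of $A$, with eigenvector $(z-B)^{-1}\tilde u$. This contradicts (18) and proves the claim.

Now write $\tilde u=au+cv$, with $u$ a unit vector orthogonal to $v$ and $0<a\le1$. Then $A=auv^\dagger+R$, where $R=cvv^\dagger+B$ has norm at most $4\delta$. Theorem 2 applies with $g_t=\|A_t\|$ and $\varepsilon=4\delta$.

For the lower bounds, take $U_t$ Haar-distributed on $U(2)$ and independent of $g_t$, and set

$$
A_t=g_t\,U_t\begin{pmatrix}0&1\\ \delta^2&0\end{pmatrix}U_t^\dagger, \tag{19}
$$

padded with zeros if $N>2$. The nonzero eigenvalues are $\pm\delta g_t$, so (18) holds. As in other isotropic ensembles [10], the successive stretching factors of a vector in the plane are i.i.d. Their squares have the law of $g^2[y+\delta^4(1-y)]$, with $y$ uniform on $[0,1]$ and independent of $g$. This is at least $g^2y$, so

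$$
\gamma\ge\mathbb E\ln g-\frac12,\qquad
\phi(\alpha)\ge\ln\frac{\mathbb Eg^\alpha}{1+\alpha/2}\quad\text{for all }\alpha>0. \tag{20}
$$

This proves the theorem. ∎

For $N=2$, the eigenvectors of (19) are $U_t(1,\pm\delta)^{\mathsf T}$. Hence $\kappa_t=1/\delta$ and $\rho_t\kappa_t=g_t$, and (17) applies with $\varepsilon=2\delta$. The constant $1/2$ in (17) is therefore optimal as well.

*Critical gain and near-critical tail exponent.* Let the norm in Theorem 3 be a constant $g$. If $g<\sqrt e$ and $\delta$ is small enough in terms of $g$ alone, every admissible ensemble in every dimension has $\gamma<0$. If $g>\sqrt e$, the ensemble (19) has $\gamma>0$, although its spectral radius $\delta g$ can be arbitrarily small.

For $\sqrt2<g<\sqrt e$, the equation

$$
g^{\alpha_0}=1+\alpha_0/2
$$

has a unique positive root, which lies in $(0,2)$. For each $\alpha\in(0,\alpha_0)$, Theorem 3 gives $\sup\phi(\alpha)<0$ once $\delta$ is small. By (20), the ensemble (19) has $\phi(\alpha)\ge0$ for all $\alpha\ge\alpha_0$. Hence

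$$
\lim_{\delta\to0}\ \inf\alpha_*=\alpha_0,
$$

uniformly in $N\ge2$. Near the critical gain, $\alpha_0\sim8(\frac12-\ln g)$.

*Mahler measure as an instance of reinjection.* Theorem 1 also has a consequence outside dynamics. Let $T$ be a continuous finite-dimensional unitary representation of a compact group, and let $f(h)=\eta^\dagger T(h)\xi$ with unit vectors $\xi,\eta$. If $f(h_0)=0$ for some $h_0$, then

$$
\exp\int\ln|f(h)|\,dh\le e^{-1/2}, \tag{21}
$$

where $dh$ is the Haar probability measure. To see this, apply Theorem 1 to $(u,v)=(T(hh_0)\xi,T(h)\eta)$ with $h$ Haar-distributed. Then $v'^\dagger u=f(h'^{-1}hh_0)$ has the law of $f(h)$.

On the circle, Dobrowolski's theorem [5] gives the constant $1/2$ in place of $e^{-1/2}$. A matrix entry of $SU(2)$ attains equality in (21), so $e^{-1/2}$ is the best constant valid for all compact groups.

*Scope of the bounds.* Independence is needed: alternating the pairs $(e_1,e_2)$ and $(e_2,e_1)$ gives perfect reinjection. A single dominant mode is needed too. Conjugating $\left(\begin{smallmatrix}0&I_2\\0&0\end{smallmatrix}\right)$ by Haar elements of $U(4)$ gives nilpotent matrices of norm one whose squared stretching factors are $\mathrm{Beta}(2,2)$, so $\gamma=-5/12$.

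The upper bounds on $\gamma$ and $\phi$ apply to real matrices, but the extremal law is complex. Uniform rotations of a real plane give $\mu_u=\ln2$. The infimum of $\mu_u$ over real laws in all dimensions therefore lies in $[1/2,\ln2]$, and we leave its value open.

## Appendix. Analytical tools: Symmetric Powers & Integrals

### A. Traces of Even Symmetric Powers

Let $n=2m$ with $m\ge1$. The nonzero eigenvalues of $\Gamma Q'$ are those of $G^\dagger ZG$. This $2\times2$ matrix is Hermitian with determinant $-\Delta$. Its eigenvalues are therefore $p$ and $-q$, with $p,q\ge0$ and $pq=\Delta$. If $p+q>0$, then

$$
h_n(\Gamma Q')=\frac{p^{n+1}+q^{n+1}}{p+q}\ge\frac{p^n+q^n}2\ge\Delta^m .
$$

If $p=q=0$, both $h_n(\Gamma Q')$ and $\Delta^m$ vanish. Exchanging the two pairs gives $h_n(Q\Gamma')\ge\Delta^m$.

The nonzero eigenvalues of $QQ'$ are those of $G^\dagger G$. Now let $p,q\in[0,1]$ denote the eigenvalues of this matrix, so that again $pq=\Delta$. For $0\le j<m$, put $k=n-2j$. Since $(1-p^k)(1-q^k)\ge0$,

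$$
p^jq^{n-j}+p^{n-j}q^j=\Delta^j(p^k+q^k)\le\Delta^j+\Delta^{n-j}.
$$

Summing over $j$ and adding the middle term $\Delta^m$ gives $h_n(QQ')\le\sum_{j=0}^n\Delta^j$. These three estimates bound the bracket in (8) as claimed.

### B. The Polynomial Inequality

For $m=1$, (9) is an identity: both sides equal $(5\Delta-1-\Delta^2)/3$.

For $m\ge2$, we must show that

$$
H(d)=m(1-d)-1+2d^m-\frac1{2m+1}\sum_{j=0}^{2m}d^j
$$

is nonnegative on $[0,1]$. Its coefficients of degrees $0$ and $m$ are positive, and all the others up to degree $2m$ are negative. By Descartes' rule of signs, $H$ has at most three positive roots, counted with multiplicity. Direct calculation gives

$$
H(1)=H'(1)=0,\qquad H''(1)=\tfrac23\,m(m-2).
$$

If $m=2$, then $1$ is a triple root. If $m>2$, then $H$ is positive just to the right of $1$ and tends to $-\infty$, so its third positive root exceeds $1$. In both cases there is no root in $(0,1)$. Since $H(0)>0$, the claim follows.

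### C. The Two Integrals

The substitution $y=1+z$ gives

$$
\int_0^1\frac{(1-z)^2}{(1+z)^3}\,dz=\int_1^2\frac{y^2-4y+4}{y^3}\,dy=\ln2-\frac12 .
$$

By monotone convergence, the series in $\psi_1$ contributes

$$
\sum_{m\ge1}\frac m{2m+1}\int_0^1z^{2m-1}(1-z^2)\,dz=\sum_{m\ge1}\frac1{(2m+1)(2m+2)}=\ln2-\frac12 .
$$

The two contributions cancel, so $J_1(1)=0$.

The same substitution gives

$$
\int_0^1\frac{z(1-z)^2(3+z)}{(1+z)^5}\,dz=\int_1^2\frac{y^4-3y^3-2y^2+12y-8}{y^5}\,dy=\ln2-\frac58 .
$$

Subtracting $\frac19\int_0^1z(1-z^2)\,dz=\frac1{36}$ yields

$$
J_2(1)=\ln2-\frac{47}{72}=0.0403\ldots>\frac1{25},
$$

which completes the proof of (12).
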